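# Optimal observers of a many-particle Szilárd engine: large subextensive memories lose one $k_BT$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szilárd's one-molecule engine turns a memory with $K$ states into work $k_BT\ln K$. We ask how much of this survives when the box holds a classical ideal gas of $N$ identical particles. The observer may record any function, possibly noisy, of one snapshot. Any number of walls may be used, but their motion must be determined by the record. We prove that if $K\to\infty$ with $\ln K=o(N)$, the maximal average work is $k_BT[\ln K-1+o(1)]$. For large subextensive memories, the best error-free observer dissipates asymptotically $k_BT$ per cycle, and a variational formula gives the minimal weighted sum of dissipation and measurement noise. Extensive memories can do better. For all $N,K\ge2$, the shortfall from $k_BT\ln K$ is at least a universal constant times $k_BT\,K^{-1/N}$. For $N\ge2$ and $K=(s^{N+1}-1)/(s-1)$, with $s\to\infty$ through prime powers, the minimal shortfall is $(1+o(1))k_BT\,K^{-1/N}$, and observers built from finite projective spaces attain this rate.

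## I. Introduction

In Szilárd's version of Maxwell's demon, an observer records which half of a box contains a molecule and then extracts work $k_BT\ln2$ by isothermal expansion [1]. With $K$ equal compartments the work is $k_BT\ln K$. This is also the minimal cost of running the memory, so the engine is reversible. It is the standard illustration of the equivalence between information and work [2].

With many particles the balance changes [3]. Song, Still, Díaz Hernández Rojas, Pérez Castillo and Marsili [4] studied an observer who counts $N$ particles in $q$ compartments. They showed that the work is governed by information about a single particle, while the cost is governed by information about the whole configuration. For equal compartments and large $N$, the difference is about $\frac{q-1}{2}k_BT\ln N$. They left open how much a better memory could achieve.

Touzo et al. [5] optimized the initial state of the counting engine and found that half of the recorded information can then be recovered. Horowitz and Parrondo [6] obtained a reversible engine using interactions between the particles. Still [7] and Still and Daimer [8] posed the choice of observer as an information bottleneck problem and analyzed one-particle examples. Kolchinsky and Wolpert [9] bounded the work available from a given measurement when the particles evolve independently. These works do not determine the best observer of an ideal gas.

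Here we optimize over all observers. Section II reduces the problem to the expected maximum of $K$ log-likelihood ratios. Section III A gives a simple observer that loses less than one $k_BT$. Our main result, in Sec. III B, is that this observer is asymptotically optimal whenever $1\ll\ln K\ll N$. Section III C draws the consequences for dissipation. Section III D shows that the one-$k_BT$ law fails once the memory holds $N+1$ bits, and finds how fast reversibility can be approached without interactions.

## II. Work and information for a general observer

We set $k_BT=1$ and take the box to be $[0,1]$. The positions $\mathbf X=(X_1,\dots,X_N)$ are independent and uniform. A cycle has four steps.

1. Walls are inserted, creating compartments of lengths $\ell_1,\dots,\ell_q$.
2. The observer writes a state $M\in\{1,\dots,K\}$, drawn from an arbitrary conditional distribution $P(m|\mathbf x)$.
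3. The walls are driven quasi-statically until the lengths are $\ell_j'(M)$.
4. The walls are removed and the gas relaxes.

The observer is *error-free* if $M$ is a function of $\mathbf X$. We write $p_m=P(M=m)$, $|B|$ for the measure of a set, and $u_B=\mathbf 1_B/|B|$.

### A. Work and relevant information

Let $\rho_m$ be the probability density equal to $\ell'_j(m)/\ell_j$ on compartment $j$. By the ideal gas law, step 3 yields the work $\sum_i\ln\rho_M(X_i)$.

Let $X$ be the position of a particle chosen at random. By Gibbs' inequality, the best $\rho_m$ is the density of $X$ given $M=m$ (compare [10]). The supremum of the average work over wall arrangements is therefore

$$W=N\,I[X,M],\tag{1}$$

where $I$ denotes mutual information. For the counting observer this is the formula of [4].

General one-body potentials give no more [9]. If all particles evolve independently under one cyclic isothermal protocol selected by $m$, the second law bounds the mean work per particle by $\int\rho_m\ln\rho_m$, with $\rho_m$ the posterior density.

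### B. Cost of the memory

Running the memory costs at least $I[\mathbf X,M]$. The minimal dissipation per cycle is the irrelevant information [4, 7],

$$I_{\rm irrel}=I[\mathbf X,M]-W\ge0 .$$

We also study the *deficit*

$$\Delta(N,K)=\ln K-\sup W,$$

where the supremum runs over all observers with $K$ states, including noisy ones.

Call a finite collection of densities $\rho_m$, with positive weights $w_m$ summing to one, a *family*. Put

$$y_m=w_m\prod_{i=1}^N\rho_m(X_i),\qquad Z=\sum_my_m,\qquad Q_m=\rho_m^{\otimes N}.$$

Then $\mathbb EZ=1$, and $\mathbb E[y_mf]=w_m\mathbb E_{Q_m}f$ for bounded $f$. For given densities, the best observer records the state that yields the most work. Hence

$$\Delta(N,K)=\inf\ \mathbb E\big[-\ln\max_my_m\big],\tag{2}$$

with the infimum over families having $w_m=1/K$.

### C. Discussion

The model restricts neither the number of walls nor the complexity of the measurement. It does require that all dependence of the protocol on the gas pass through $M$. A freely floating wall whose final position is not determined by $M$ amounts to a further measurement, and is excluded. The engine of [4] is included, because there the counts fix the final positions.

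## III. Maximizing work extraction by choice of the observer

### A. An observer that looks for empty regions

We begin with a random-covering construction of the kind familiar from coding theory. Given $\beta_1,\dots,\beta_K\in(0,1]$, there are finite unions of intervals $B_m$ with $|B_m|=\beta_m$ and independent indicators. To construct $B_m$, take the fraction $\beta_m$ of each compartment created so far. The events $A_m=\{\text{all particles lie in }B_m\}$ are then independent, with probabilities $\beta_m^N$.

Choose $\beta_m^N=1/m$, and let $M$ be the largest $m$ for which $A_m$ occurs. Then

$$p_m=\frac1m\prod_{j=m+1}^K\Big(1-\frac1j\Big)=\frac1K .$$

Expanding the gas from $B_m$ to the whole box yields $\ln m$. For every $N$ and $K$, this error-free observer therefore has

$$W\ge\frac{\ln K!}{K}>\ln K-1,\qquad I_{\rm irrel}<1.\tag{3}$$

### B. Optimal work extraction with a subextensive memory

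**Theorem 1.** *For all $N$ and $K$, $\Delta(N,K)<1$. If $K\to\infty$ and $(\ln K)/N\to0$, then $\Delta(N,K)\to1$.*

We prove a more general bound that also accounts for measurement noise. For $\theta\in(0,1]$ put $r=1/(1-\theta)\in(1,\infty]$, and let $\|\cdot\|_r$ be the $\ell^r$ norm of a list of numbers. If $Y$ is a Poisson point process on $(0,\infty)$ with intensity measure $\mu$, call $\int y\,\mu(dy)$ its *budget*. Define

$$c(\theta)=\inf\ \mathbb E\big[-\ln\|Y\|_r\big],\tag{4}$$

with the infimum over Poisson processes of budget one. By Jensen's inequality, $c(\theta)\ge0$.

**Proposition.** *Let $N\to\infty$, $h_0\to\infty$ and $h_1=o(N)$. Consider families in which the states with $\ln(1/w_m)\notin[h_0,h_1]$ have total weight $o(1)$. For each fixed $\theta\in(0,1]$,*

$$\liminf\ \mathbb E\big[-\ln\|y\|_r\big]\ge c(\theta).$$

The proof uses three lemmas, proved in Appendices A–C.

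The first describes a protocol whose yield is reliably close to $h$. Either it bets that a region normally holding many particles is empty, or it draws most of its yield from a few exceptional particles. A bet of the second kind succeeds with probability at most $1/e+o(1)$.

**Lemma 1.** *Fix $T,\delta>0$, and let $N,h_0,h_1$ be as in the Proposition. Let $\rho$ be a density, $Q=\rho^{\otimes N}$ and $h\in[h_0,h_1]$. Suppose that*

$$\alpha:=Q\Big(\Big|\sum_i\ln\rho(X_i)-h\Big|\le T\Big)\ge\delta .$$

*Then there is a set $B$ such that, uniformly in $\rho$ and $h$:*

1. *$\|\rho^{\otimes n}-u_B^{\otimes n}\|_{L^1}=O(\sqrt{n/N})$ for $1\le n\le N$;*
2. *$|B|=1-o(1)$;*
3. *if $|B|^N\ge e^{-h/2}$, then $\alpha\le1/e+o(1)$.*

The second lemma says that bets on empty regions cannot be made mutually exclusive. For a Poisson number of particles, this would follow from Harris' inequality [11]. At fixed particle number that inequality fails, and we need a substitute whose error is uniform in the number of particles.

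**Lemma 2.** *Let finitely many sets $B_m$ satisfy $|B_m|\ge1-\varepsilon$, where $\varepsilon\le1/2$. Let $A_m$ be the event that $n$ independent uniform points all lie in $B_m$. For any $\phi_m\in[0,1]$,*

$$\mathbb E\prod_m(1-\phi_m\mathbf 1_{A_m})\ \ge\ \prod_m\big(1-\phi_mP(A_m)\big)-8\sqrt\varepsilon\sum_m\phi_mP(A_m).$$

The third lemma solves the limiting problem for $\theta=1$. It also shows that the factor $1/e$ in Lemma 1 removes any advantage of the second kind of bet.

**Lemma 3.** *We have $c(1)=1$. Moreover, if $Y$ is a Poisson process of budget $b$ and $v>0$ is a constant, then*

$$\mathbb E\ln\|(v,Y)\|_r\le\ln(b+ev)-c(\theta).\tag{5}$$

**Proof of the Proposition.** Fix $a,\delta\in(0,1)$. Choose a Lipschitz function $\chi$ with $0\le\chi(y)\le y$ that equals $y$ on $[\delta,1/\delta]$ and vanishes outside $[\delta/2,2/\delta]$.

*Step 1: classifying the states.* Put $T=\ln(2/\delta)$, $h_m=\ln(1/w_m)$ and $\alpha_m=Q_m(|\ln y_m|\le T)$. Then $\mathbb E\chi(y_m)\le w_m\alpha_m$.

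Discard the states with $h_m\notin[h_0,h_1]$ or $\alpha_m<\delta$. Together they contribute at most $\delta+o(1)$ to $\sum_m\mathbb E\chi(y_m)$. Lemma 1 provides a set $B_m$ for each remaining state. Assign the state to class I if $|B_m|^N<e^{-h_m/2}$, and to class II otherwise.

*Step 2: freezing most of the gas.* Let $n=\lceil N/\sqrt{h_0}\rceil$, so that $n=o(N)$. Let $A_m$ be the event that the last $n$ particles lie in $B_m$. Put

$$g_m=\frac{w_m}{|B_m|^n}\prod_{i\le N-n}\rho_m(X_i),\qquad z_m=\chi(g_m)\mathbf 1_{A_m},$$

and set $z_m=0$ for discarded states.

By part 1 of Lemma 1, $\mathbb E|y_m-g_m\mathbf 1_{A_m}|=o(w_m)$ uniformly over retained states. Hence $\mathbb E|\chi(y_m)-z_m|=o(w_m)$. We have $\mathbb Ez_m\le w_m$ for all states, and part 3 gives $\mathbb Ez_m\le(1/e+o(1))w_m$ in class II. Therefore

$$\sum_{\rm I}\mathbb Ez_m+e\sum_{\rm II}\mathbb Ez_m\le1+o(1).\tag{6}$$

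In class I we also have $P(A_m)\le e^{-\sqrt{h_0}/2}=o(1)$.

*Step 3: replacing $y$ by $z$.* If $Z\le1/\delta$, then $y_m-\chi(y_m)\le\min(y_m,\delta)$, so

$$\|y\|_r\le\|z\|_r+\delta^\theta Z^{1-\theta}+\sum_m|\chi(y_m)-z_m| .$$

If $Z>1/\delta$, then $\ln\|y\|_r-\ln a\le\sqrt{Z/a}\le Z\sqrt{\delta/a}$. Since $\|(a,z)\|_r\ge a$, the two cases give

$$\mathbb E\ln\|y\|_r\le\mathbb E\ln\|(a,z)\|_r+\frac{\delta^\theta+\delta}{a}+\sqrt{\frac\delta a}+o(1).\tag{7}$$

*Step 4: making the states independent.* Condition on the first $N-n$ particles. Let the $z'_m$ be conditionally independent, with the same conditional marginals as the $z_m$.

Put $k(y)=e^{-y^r}$ if $r<\infty$, and $k(y)=\mathbf 1\{y\le1\}$ if $r=\infty$. For any nonzero finite list $v$ of nonnegative numbers,

$$\ln\|v\|_r=\int_0^\infty\Big[k(1/t)-\prod_mk(v_m/t)\Big]\frac{dt}t .$$

For finite $r$ this is the integral representation of the logarithm used in [4]. For $r=\infty$ it is immediate.

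Now $k(z_m/t)=1-\phi_m\mathbf 1_{A_m}$, where $\phi_m=1-k(\chi(g_m)/t)$ is fixed by the conditioning. By part 2 of Lemma 1, Lemma 2 applies with $\varepsilon=o(1)$. Integrating over $t$ and removing the conditioning,

$$\begin{aligned}\mathbb E\ln\|(a,z)\|_r-\mathbb E\ln\|(a,z')\|_r&\le8\sqrt\varepsilon\sum_m\mathbb E\int_0^\infty k(a/t)\big[1-k(z_m/t)\big]\frac{dt}t\\&=8\sqrt\varepsilon\sum_m\mathbb E\ln\frac{\|(a,z_m)\|_r}{a}\ \le\ \frac{8\sqrt\varepsilon}a .\end{aligned}\tag{8}$$

*Step 5: comparison with a Poisson process.* Condition again on the first $N-n$ particles. For each class I state, replace $z'_m$ by a Poisson number of copies of $\chi(g_m)$, with mean

$$-\ln(1-P(A_m))=(1+o(1))P(A_m).$$

This number can be coupled to be positive whenever $z'_m>0$. The nonzero copies form a Poisson process $Y$, whose conditional budget $b$ satisfies $\mathbb Eb=(1+o(1))\sum_{\rm I}\mathbb Ez_m$.

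The variable $v=a+\sum_{\rm II}z'_m$ is conditionally independent of $Y$, and $\|(a,z')\|_r\le\|(v,Y)\|_r$. By (5), Jensen's inequality and (6),

$$\mathbb E\ln\|(a,z')\|_r\le\ln\mathbb E[b+ev]-c(\theta)\le\ln(1+ea)-c(\theta)+o(1).$$

Combine this with (7) and (8). Let $N\to\infty$, then $\delta\to0$, then $a\to0$. ∎

**Proof of Theorem 1.** The first assertion is (3). For the second, apply the Proposition to (2) with $\theta=1$ and $h_0=h_1=\ln K$, and use $c(1)=1$. ∎

### C. Minimal dissipation, with and without noise

The states of a memory need not be equally likely. Call a sequence of observers, with $N\to\infty$, *mesoscopic* if

$$\ln\frac1{p_M}\to\infty\quad\text{and}\quad\frac1N\ln\frac1{p_M}\to0\qquad\text{in probability}.$$

This holds, for example, if $\max_mp_m\to0$ and the entropy satisfies $H[M]=o(N)$. We measure noise by the conditional entropy $H[M|\mathbf X]$.

**Theorem 2.** *Fix $\theta\in(0,1]$. Every mesoscopic sequence of observers satisfies*

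$$\liminf\big(I_{\rm irrel}+\theta H[M|\mathbf X]\big)\ge c(\theta),$$

*and some mesoscopic sequence attains $c(\theta)$ as its limit. Moreover, $c(\theta)\to0$ and $c(\theta)/\theta\to\infty$ as $\theta\to0$.*

Together with (3), this shows that the least asymptotic dissipation of an error-free mesoscopic observer is exactly $k_BT$. A noisy mesoscopic observer can make the dissipation vanish, but only if its noise entropy diverges.

**Proof of the inequality.** Drop unused states, take $w_m=p_m$, and let $\rho_m$ be the posterior densities. By (1), $H[M]-W=-\mathbb E\ln y_M$. Hence

$$I_{\rm irrel}+\theta H[M|\mathbf X]=-\mathbb E\ln y_M-\frac1rH[M|\mathbf X]\ \ge\ -\mathbb E\ln\|y\|_r .\tag{9}$$

The last step is Gibbs' inequality at each $\mathbf x$. For finite $r$ it is an equality when $P(m|\mathbf x)\propto y_m^r$. Now apply the Proposition, with $h_0\to\infty$ and $h_1/N\to0$ slowly enough. ∎

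The remaining assertions are proved in Appendix C.

### D. Extensive memories

The condition $\ln K=o(N)$ cannot be weakened to $\ln K=O(N)$. Let $s$ be a prime power, and put

$$q=K=\frac{s^{N+1}-1}{s-1}.\tag{10}$$

Label $q$ equal compartments by the points of the $N$-dimensional projective space over the field with $s$ elements. This space has $K$ hyperplanes, and any $N$ points lie on one of them. The observer records the first hyperplane, in a fixed order, that contains all occupied compartments.

A hyperplane has $(K-1)/s$ points, so expansion yields more than $N\ln s$. This error-free observer therefore satisfies

$$I_{\rm irrel}\le\ln K-W<\ln\frac s{s-1}.\tag{11}$$

For $s=2$ the memory fits in $N+1$ bits, and the loss is below $\ln2$.

Storing a small superset of $N$ points is the task of an approximate membership filter [12], and the use of linear equations for it is taken from that literature [13]. The next theorem shows that, as $s\to\infty$, no observer improves even the leading constant in (11).

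**Theorem 3.** *There is a universal $c_0>0$ such that $\Delta(N,K)\ge c_0K^{-1/N}$ for all $N,K\ge2$. If $N\ge2$ and $K^{1/N}\to\infty$, then*

$$\Delta(N,K)\ge(1-o(1))K^{-1/N}.$$

*For the values (10), $\Delta(N,K)=(1+o(1))K^{-1/N}$ as $s\to\infty$, uniformly in $N\ge2$.*

The lower bounds are proved in Appendix D. The last assertion then follows from (11), since $K^{1/N}/s\to1$.

## IV. Conclusions

For an ideal gas under one-body control, a memory with $1\ll\ln K\ll N$ is worth $k_BT[\ln K-1+o(1)]$. An observer that looks for empty regions attains this value. The dissipation of the counting observer, which grows as $\ln N$, can thus be reduced to one $k_BT$. Error-free mesoscopic observers cannot reduce it further.

Unbounded measurement noise removes the dissipation, although the work remains subject to Theorem 1. A suitable memory with many bits per particle removes both losses. Interactions are therefore not needed to approach reversibility.

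We have not determined $\Delta(N,K)$ at fixed $K$, or for a general fixed ratio $(\ln K)/N$. In particular, we do not know whether the one-$k_BT$ law persists at every rate below one bit per particle.

## Appendix A: Proof of Lemma 1

All probabilities here refer to $Q$, and constants may depend on $T$ and $\delta$. Put $\xi_i=\ln\rho(X_i)$ and $S=\sum_i\xi_i$.

Esseen's concentration inequality [14] states that, for independent identically distributed real variables and an absolute constant $C$,

$$\sup_tQ(t\le S\le t+1)\le C\,\Big(N\,\mathbb E\min\{(\xi_1-\xi_2)^2,1\}\Big)^{-1/2}.$$

Since $\alpha\ge\delta$, the expectation on the right is $O(1/N)$. Fixing a suitable value $\xi_*$ of $\xi_2$ gives

$$\mathbb E\min\{(\xi_1-\xi_*)^2,1\}=O(1/N).\tag{A1}$$

Let $B=\{x:|\ln\rho(x)-\xi_*|\le1\}$ and $\lambda=\ln(1/|B|)$. By (A1), $Q(X_1\notin B)=O(1/N)$.

*Part 1.* We have $|1-e^{t/2}|\le|t|$ for $|t|\le1$, so (A1) implies

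$$\|\sqrt\rho-e^{\xi_*/2}\mathbf 1_B\|_{L^2}^2=O(1/N).$$

Comparing the norms of these two functions gives $\xi_*-\lambda=O(N^{-1/2})$, and then $\|\sqrt\rho-\sqrt{u_B}\|_{L^2}^2=O(1/N)$. This squared Hellinger distance is subadditive under products. The $L^1$ distance is at most twice its square root, which proves part 1.

*A decomposition.* Write $\xi_i=\lambda+\zeta_i+\omega_i$, where

$$\zeta_i=(\xi_i-\lambda)\mathbf 1\{X_i\in B\},\qquad\omega_i=(\xi_i-\lambda)\mathbf 1\{X_i\notin B\}.$$

For large $N$ we have $|\zeta_i|\le2$ and $\mathbb E\zeta_i^2=O(1/N)$. Also $\mathbb Ee^{-\zeta_i}=1+Q(X_i\notin B)$. Expanding the exponential gives $\mathbb E\zeta_i=O(1/N)$.

Thus $\sum_i\zeta_i$ has bounded mean and variance, and the number $J$ of particles outside $B$ has bounded mean. For each $\eta>0$ there is consequently a constant $R$ such that, with probability at least $1-\eta$,

$$\Big|\sum_i\zeta_i\Big|\le R\quad\text{and}\quad J\le R.\tag{A2}$$

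*Part 2.* Since $Q(\rho(X_i)<N^{-2})\le N^{-2}$, all $\xi_i$ are at least $-2\ln N$ with probability at least $1-1/N$. Take $\eta=\delta/2$. For large $N$ this event, the event (A2) and the event $|S-h|\le T$ have a common outcome. At that outcome,

$$h+T\ge S\ge(N-R)\lambda-R-2R\ln N .$$

Hence $\lambda=o(1)$.

*Part 3.* We use a Poisson-type Littlewood–Offord argument (compare [15]). By assumption, $g:=h-N\lambda\ge h_0/2$. Fix $\eta>0$ and put $D=T+R$. By (A2),

$$\alpha\le\eta+Q\Big(J\le R,\ \Big|\sum_i\omega_i-g\Big|\le D\Big).$$

Call an index *large* if $\omega_i>2D$, and *minor* if $0\ne\omega_i\le2D$. Condition on the minor indices and their values. We need only consider the case of at most $R$ minor indices. Their sum is then at most $2DR$, which is less than $g-D$ once $h_0$ is large.

Each remaining index is large independently, with a common probability $\pi=O(1/N)$. Realize the large values as the first $L$ terms of an independent identically distributed sequence, with $L$ binomial and independent of that sequence. Successive partial sums differ by more than $2D$. Given the sequence, at most one value of $L$ can therefore satisfy $|\sum_i\omega_i-g|\le D$, and that value is not zero.

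By Le Cam's inequality [16], each point probability of $L$ is within $N\pi^2$ of that of a Poisson variable with the same mean. A Poisson variable takes a value $j\ge1$ with probability at most $j^je^{-j}/j!\le1/e$. Thus $\alpha\le\eta+1/e+O(1/N)$ for large $h_0$. Since $\eta$ was arbitrary, part 3 follows. ∎

## Appendix B: Proof of Lemma 2

Write $\beta_m=|B_m|$ and $\delta_m=1-\beta_m$. We first prove a one-particle estimate. For $v_m\in[0,1]$ and $u_m=\beta_mv_m$,

$$\prod_m(1-u_m)-\int_0^1\prod_m\big(1-v_m\mathbf 1_{B_m}(x)\big)\,dx\le2\sqrt\varepsilon\sum_m\delta_mv_m^{3/2}.\tag{B1}$$

We will repeatedly use the telescoping bound

$$\prod_ja_j-\prod_jb_j\le\sum_j(a_j-b_j)\prod_{l\ne j}a_l\qquad(0\le b_j\le a_j).\tag{B2}$$

Split the indices into $\mathcal S=\{m:v_m\le\varepsilon\}$ and its complement $\mathcal T$. Write the integrand in (B1) as $f=f_{\mathcal S}f_{\mathcal T}$, and the first product as $F=F_{\mathcal S}F_{\mathcal T}$. Put $b=\prod_{\mathcal T}(1-v_m)$.

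We have $f=bf_{\mathcal S}+f_{\mathcal S}(f_{\mathcal T}-b)$. Expand $f_{\mathcal T}=\prod_{\mathcal T}(1-v_m+v_m\mathbf 1_{B_m^c})$ to first order in the indicators, dropping nonnegative terms. Using $f_{\mathcal S}\ge\prod_{\mathcal S}(1-v_m)$, we get

$$\int f\ge b\int f_{\mathcal S}+\sum_{m\in\mathcal T}\delta_mv_m\prod_{j\ne m}(1-v_j).$$

On the other hand, (B2) gives

$$F\le bF_{\mathcal S}+\sum_{m\in\mathcal T}\delta_mv_m\prod_{j\ne m}(1-u_j).$$

We compare the right-hand sides term by term. Since $v_j-u_j\le2\varepsilon u_j$, (B2) yields

$$\prod_{j\ne m}(1-u_j)-\prod_{j\ne m}(1-v_j)\le2\varepsilon\sum_{j\ne m}u_j\prod_{l\ne j,m}(1-u_l)\le2\varepsilon .$$

The last sum is at most one because it is the probability that exactly one of several independent events occurs.

Next, Jensen's inequality gives $\int f_{\mathcal S}\ge\prod_{\mathcal S}(1-v_m)^{\beta_m}$. For $v\le1/2$, Taylor's theorem gives

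$$0\le1-\beta v-(1-v)^\beta\le2(1-\beta)v^2 .$$

Hence $F_{\mathcal S}-\int f_{\mathcal S}\le2\sum_{\mathcal S}\delta_mv_m^2$. Altogether,

$$F-\int f\le2\sum_m\delta_mv_m\min(v_m,\varepsilon),$$

which implies (B1).

Now reveal the $n$ points one at a time. Put

$$u_m(t)=\phi_m\beta_m^{n-t}\,\mathbf 1\{X_1,\dots,X_t\in B_m\}.$$

For $t<n$, apply (B1) conditionally on the first $t$ points, with $v_m=u_m(t)/\beta_m\le1$. This bounds the decrease of $\mathbb E\prod_m(1-u_m(t))$ in one step. Since

$$\mathbb Ev_m^{3/2}\le\phi_m\beta_m^{n-1}\beta_m^{(n-1-t)/2},$$

the total decrease from $t=0$ to $t=n$ is at most

$$2\sqrt\varepsilon\sum_m\phi_m\beta_m^{n-1}\big(1+\sqrt{\beta_m}\big)\le8\sqrt\varepsilon\sum_m\phi_m\beta_m^n.\qquad∎$$

## Appendix C: The Poisson problem

**Proof of Lemma 3.** Let $Y$ have budget one. Put $\tau(t)=\mu((t,\infty))$, so that $\int_0^\infty\tau=1$. Then

$$\mathbb E\ln\|Y\|_\infty=\int_0^\infty\frac{\mathbf 1\{t\ge1\}-e^{-\tau(t)}}{t}\,dt .$$

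For $t\ge1$ the integrand is at most $\tau(t)$. For $t<1$ it is at most $\tau(t)-1+\ln t$, because $e^{-\tau-\ln t}\ge1-\tau-\ln t$. The integral is therefore at most $-1$.

The process with intensity $dy/y$ on $(0,b')$ has budget $b'$. Its largest point has the law of $b'U$, with $U$ uniform on $(0,1)$. Since $\mathbb E\ln U=-1$, taking $b'=1$ proves $c(1)=1$.

For (5), let $Y'$ be this process with $b'=ev$, independent of $Y$. The map $t\mapsto\ln\|(e^t,Y)\|_r$ is convex, and $\mathbb E\ln(evU)=\ln v$. Hence

$$\mathbb E\ln\|(v,Y)\|_r\le\mathbb E\ln\|(evU,Y)\|_r\le\mathbb E\ln\|(Y',Y)\|_r .$$

The last process is Poisson with budget $b+ev$. Rescaling it to budget one proves (5). ∎

**Attainment in Theorem 2.** For $\theta=1$, use Sec. III A. Let $\theta<1$ and $\eta>0$. Choose $Y$ of budget one with $-\mathbb E\ln\|Y\|_r<c(\theta)+\eta$. It is almost surely nonempty.

Round its points down to multiples of $2^{-j}$, and delete those that vanish or exceed $j$. The resulting Poisson process $Y_j$ has a finitely supported intensity and budget at most one, and $\|Y_j\|_r\to\|Y\|_r$. Choose $a\in(0,\eta)$ small, and then $j$ large, so that

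$$-\mathbb E\ln\|(a,Y_j)\|_r<c(\theta)+\eta,\qquad\mathbb E\frac{a^r}{\|(a,Y_j)\|_r^r}<\eta .\tag{C1}$$

This is possible by Fatou's lemma and bounded convergence.

For each atom of the intensity, of mass $\lambda$ at $v$, take $\lfloor\lambda/\pi\rfloor$ sets with $|B_m|^N=\pi$. Make all the sets independent, as in Sec. III A. Give them $\rho_m=u_{B_m}$ and $w_m=\pi v$, so that $y_m=v\mathbf 1_{A_m}$. Add a state with $\rho_0=1$ and $w_0=a$.

Let the observer choose $m$ with probability proportional to $y_m^r$. The weights sum to at most $1+a$, so Gibbs' inequality gives

$$H[M]\le-\mathbb E\ln w_M+a,\qquad W\ge\mathbb E\ln(y_M/w_M).$$

As in (9), it follows that $I_{\rm irrel}+\theta H[M|\mathbf X]\le-\mathbb E\ln\|y\|_r+a$.

The law of $\|y\|_r$ does not depend on $N$, and it converges to that of $\|(a,Y_j)\|_r$ as $\pi\to0$. By (C1) and Fatou's lemma, for small $\pi<\eta$ the last bound is below $c(\theta)+2\eta$, and every $p_m$ is below $\eta$. The number of states does not depend on $N$ either. Letting $\eta\to0$ slowly gives the required mesoscopic sequence.

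**Behavior as $\theta\to0$.** Apply (5) to the process whose intensity has mass $\lambda$ at $1/\lambda$. Let $r\downarrow1$, then $\lambda\to\infty$, then $v\to0$. This gives $c(\theta)\to0$.

Suppose that $c(\theta)/\theta$ stays bounded along a sequence $\theta\to0$. Choose processes of budget one with $-\mathbb E\ln\|Y\|_r=O(\theta)$. Since $\|Y\|_r\le\|Y\|_1^{1-\theta}\|Y\|_\infty^\theta$,

$$(1-\theta)\,\mathbb E[-\ln\|Y\|_1]+\theta\,\mathbb E[-\ln\|Y\|_\infty]=O(\theta).$$

Both terms are nonnegative. So $\mathbb E\ln\|Y\|_\infty$ is bounded and $\mathbb E\ln\|Y\|_1\to0$. As $\mathbb E\|Y\|_1=1$, the latter forces $\|Y\|_1\to1$ in probability. Consequently,

$$\int(y-1+e^{-y})\,\mu(dy)=1+\ln\mathbb Ee^{-\|Y\|_1}\to0 .$$

Thus $\|Y\|_\infty\to0$ in probability. Its mean is at most one, so $\mathbb E\ln\|Y\|_\infty\to-\infty$, a contradiction. This completes the proof of Theorem 2. ∎

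## Appendix D: The lower bounds in Theorem 3

For $N,K\ge2$, let $n$ be the least positive integer with $\kappa:=K^{n/N}\ge2^{1/3}$. Then $2n\le N$ and $\kappa\le2^{1/3}K^{1/N}$.

We show that every sequence of families with equal weights and $D:=-\mathbb E\ln\max_my_m\to0$ satisfies

$$D\ge(1-o(1))\frac{(1-1/\kappa)^2}{\kappa}.\tag{D1}$$

Here $N$ and $K$ may vary arbitrarily. If either lower bound in Theorem 3 failed, (2) would supply a sequence with $D\to0$ contradicting (D1). For the second bound, note that $n=1$ when $K^{1/N}$ is large.

*Nearly all states are flat.* With $y_*=\max_my_m$,

$$D=\mathbb E[y_*-1-\ln y_*]+\mathbb E[Z-y_*].\tag{D2}$$

Both terms are nonnegative, so $y_*\to1$ in probability. For $\eta\to0$ slowly enough,

$$\frac1K\sum_mQ_m(|\ln y_m|\le\eta)\ge\mathbb E\big[y_*\mathbf 1\{|\ln y_*|\le\eta\}\big]\to1 .$$

Thus, apart from a fraction $o(1)$ of the states, $\ln y_m\to0$ in $Q_m$-probability, uniformly in $m$. Call these states good.

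For a good state, let $\psi$ be the characteristic function of $\ln\rho_m(X_1)-(\ln K)/N$ under $Q_m$. Then $\psi^N\to1$ uniformly on compact intervals. Taking the continuous logarithm that vanishes at zero shows that $\psi^j\to1$ there too, uniformly in $j\le N$. So over any block of $j$ particles,

$$\prod\rho_m(X_i)=K^{j/N}e^{o(1)}\quad\text{with }Q_m\text{-probability }1-o(1).\tag{D3}$$

*Reduction to a covering problem.* Split the configuration into two blocks $U,V$ of $n$ particles each and the remainder $G$. Write $y_m=t_m(G)f_m(U)f_m(V)$, where $f_m=\rho_m^{\otimes n}$. For $\eta\to0$ slowly enough, define

$$B_m=\{u:|\ln(f_m(u)/\kappa)|\le\eta\},\qquad\mathcal L=\{m\text{ good}:|\ln(\kappa^2t_m(G))|\le\eta\}.$$

By (D3) and a change of measure, uniformly over good states,

$$|B_m|=\frac{1+o(1)}\kappa,\qquad P(m\in\mathcal L)=(1+o(1))\frac{\kappa^2}K .$$

Let $R$ count the states $m\in\mathcal L$ with $U,V\in B_m$. Then $\mathbb ER\to1$. Each such state has $y_m\ge e^{-3\eta}$, so (D2) gives

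$$\mathbb E(R-1)_+\le e^{3\eta}D.\tag{D4}$$

In particular, $\mathbb E|R-1|\to0$.

*Overlaps are unavoidable.* Let $d(u)$ count the states $m\in\mathcal L$ with $u\in B_m$. Taking conditional expectations of $R$, given $(G,U)$ and given $G$, shows that $d(U)/\kappa\to1$ and $\#\mathcal L/\kappa^2\to1$ in probability.

Put $\Omega=\{u:|d(u)/\kappa-1|\le\eta'\}$, with $\eta'\to0$ slowly enough. With probability $1-o(1)$, the remainder $G$ satisfies $|\Omega|=1-o(1)$ and $\#\mathcal L=(1+o(1))\kappa^2$. For such $G$, the bound $R\le d(U)$ and the Cauchy–Schwarz inequality give

$$\begin{aligned}(1+\eta')\kappa\,\mathbb E[(R-1)_+\mid G]&\ge\mathbb E\big[R(R-1)\mathbf 1\{U,V\in\Omega\}\mid G\big]\\&=\sum_{m\ne m'\in\mathcal L}|B_m\cap B_{m'}\cap\Omega|^2\\&\ge\frac1{(\#\mathcal L)^2}\Big(\int_\Omega d(u)\,[d(u)-1]\,du\Big)^2\\&=(1-o(1))(1-1/\kappa)^2 .\end{aligned}$$

The last step uses that $\kappa$ is bounded away from one. Averaging over $G$ and applying (D4) proves (D1). ∎

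## References

[1] L. Szilard, Z. Phys. **53**, 840 (1929).

[2] J. M. R. Parrondo, J. M. Horowitz and T. Sagawa, Nat. Phys. **11**, 131 (2015).

[3] K. H. Kim and S. W. Kim, Phys. Rev. E **84**, 012101 (2011).

[4] J. Song, S. Still, R. Díaz Hernández Rojas, I. Pérez Castillo and M. Marsili, Phys. Rev. E **103**, 052121 (2021); arXiv:1910.04191.

[5] L. Touzo, M. Marsili, N. Merhav and É. Roldán, *Optimal work extraction and the minimum description length principle*, arXiv:2006.04544.

[6] J. M. Horowitz and J. M. R. Parrondo, New J. Phys. **13**, 123019 (2011).

[7] S. Still, Phys. Rev. Lett. **124**, 050601 (2020).

[8] S. Still and D. Daimer, *Partially observable Szilard engines*, arXiv:2103.15803.

[9] A. Kolchinsky and D. H. Wolpert, Phys. Rev. X **11**, 041024 (2021).

[10] D. A. Vinkler, H. H. Permuter and N. Merhav, *Analogy between gambling and measurement-based work extraction*, arXiv:1404.6788.

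[11] T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13 (1960).

[12] L. Carter, R. Floyd, J. Gill, G. Markowsky and M. Wegman, *Exact and approximate membership testers*, Proc. STOC (1978).

[13] M. Dietzfelbinger and R. Pagh, *Succinct data structures for retrieval and approximate membership*, Proc. ICALP (2008); P. C. Dillinger and S. Walzer, *Ribbon filter: practically smaller than Bloom and Xor*, arXiv:2103.02515.

[14] C. G. Esseen, Z. Wahrscheinlichkeitstheorie verw. Geb. **9**, 290 (1968).

[15] J. Fox, M. Kwan and L. Sauermann, *Combinatorial anti-concentration inequalities, with applications*, Math. Proc. Cambridge Philos. Soc. **171**, 227 (2021).

[16] L. Le Cam, Pacific J. Math. **10**, 1181 (1960).
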